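# Prices and Map Colors: The Welfare Cost of Equal Incomes for Distinct Single Minded Demands

Claude

*Autonomous unpublished manuscript*

## Abstract

In a competitive allocation from equal incomes (CAEI), a single minded agent is served exactly when its demand costs at most the common budget. Brânzei, Lv and Mehta showed that when the agents demand distinct intervals of a cake, some CAEI serves as many agents as any allocation can. We ask how much welfare is lost beyond intervals, still assuming distinct demands.

For contiguous plots of planar land, the worst ratio between the optimum and the best CAEI is exactly 4, and it is attained by convex polygons. The upper bound uses the Four Color Theorem, and a covering form of the bound is equivalent to that theorem. For contiguous plots on a closed surface, the ratio is the chromatic number of the surface. With $n$ agents it is exactly $\lfloor\sqrt n\rfloor$ for arbitrary pieces of cake, for contiguous pieces in three dimensions, and for discrete goods in single copies. With $m$ divisible goods it is exactly $2m-1$. In the cake and land models, envy-freeness alone causes no loss.

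## 1 Introduction

A classical way of dividing resources fairly is to give everyone the same amount of artificial money and let prices do the rest. Brânzei, Lv and Mehta [7] adapted this idea to *single minded* agents, each of whom needs one particular bundle and has no use for less. In their competitive allocation from equal incomes (CAEI), everything is allocated, nobody overspends, and every agent who can afford its demand receives it. They proved that if the demands are distinct intervals of a one-dimensional cake, then some CAEI maximizes welfare among all allocations [7, Theorem 5].

One of their motivating examples is land, and land has two dimensions. Suppose four agents want the northern, southern, eastern and western halves of a square. Two of them can be accommodated. But if two opposite halves are affordable, then the square costs at most two budgets, so a third half is affordable as well. Hence no CAEI serves more than one agent. How large can this loss be, and what determines it?

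Ratios of this kind are known as the *price of fairness* [4, 8]. For additive valuations, envy-freeness already costs a factor of order $\sqrt n$ in cake cutting with connected pieces [3]. For complementary goods, the work closest to ours concerns existence and computation. Brânzei, Hosseini and Miltersen [6] characterized when indivisible goods admit a competitive equilibrium from equal incomes. They observed that identical demands can force zero welfare, and gave a $1/n$-approximation of the best equilibrium. Inamdar, Jain and Pandey [13] recently studied the complexity of finding the best envy-free allocation for Leontief preferences.

Welfare guarantees for single minded buyers also appear in the item pricing literature. Feldman, Gravin and Lucier [11] found a gap of $\Theta(\sqrt m)$ for stable prices on $m$ items. Tan, Teng and Zhao [19] studied buyers of paths, and Dürr, Mari and Schmidt-Kraepelin [10] studied buyers of pairs with equal budgets. In those models a buyer who can pay may go unserved, because it is indifferent or arrives too late. A CAEI does not allow this.

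### 1.1 Our Contribution

We determine the worst ratio between the optimal welfare and that of the best CAEI in the following settings. Demands are pairwise distinct, there are $n$ agents, and discrete goods come in one copy each.

| Resource | Demands | Exact ratio |
|---|---|---|
| Interval | contiguous | $1$, by [7] |
| Square | contiguous, or convex | $4$ (Theorem 3) |
| Closed surface | contiguous | its chromatic number (Theorem 4) |
| Cube | contiguous | $\lfloor\sqrt n\rfloor$ (Theorem 2) |
| Cake or discrete goods | arbitrary | $\lfloor\sqrt n\rfloor$ (Theorem 2) |
| $m$ divisible goods | arbitrary | $2m-1$ (Theorem 1) |
| Vertices of a graph of treewidth at most $w$, for $w\ge2$ | connected | $w+1$ (Section 6) |

Our main result is the one for the square. The upper bound comes from coloring the map formed by an optimal allocation. The difficulty in the lower bound is that agents added to obstruct a good allocation may themselves be served. We overcome it with a construction that turns any planar graph into convex demands, so that every CAEI selects an independent set of the graph. The construction also shows that the Four Color Theorem can be restated as a relation between envy-free and competitive allocations (Theorem 6).

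## 2 Background

There is a set $N=\{1,\dots,n\}$ of agents, and agent $i$ has a nonempty demand $D_i$. An agent is *served* if its bundle contains its demand. The *welfare* of an allocation is the number of served agents. We consider three kinds of resources.

- **Divisible goods.** There are $m$ goods in unit supply. Demands and bundles are vectors in $[0,1]^m$, and prices are vectors in $\mathbb R_+^m$.
- **Cake.** The resource is $[0,1]^d$ or a closed connected surface glued from finitely many triangles. Each demand is a finite union of closed full-dimensional simplices. Prices are nonnegative integrable densities, and sets of measure zero are ignored in allocations.
- **Discrete goods.** The resource is a finite set of items, one copy of each, with the counting measure.

A **CAEI** consists of prices $p$ and an allocation of all the resources, such that every bundle costs at most $1$ and every agent with $p(D_i)\le1$ is served. The served agents are therefore exactly those with $p(D_i)\le 1$. If every bundle costs exactly $1$, the outcome is a competitive equilibrium from equal incomes (**CEEI**).

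Let $\mathrm{OPT}$ be the largest welfare of any allocation, and $\mathrm{CA}$ the largest welfare of a CAEI. The *price of fairness* of a class of instances is the supremum of $\mathrm{OPT}/\mathrm{CA}$. Two agents who both demand everything give $\mathrm{CA}=0$, so **demands are pairwise distinct unless we say otherwise**.

The rest of this section concerns cake and discrete goods. Two sets *overlap* if their intersection has positive measure. A *packing* is a set $S$ of agents whose demands do not overlap, and we write $U_S=\bigcup_{i\in S}D_i$. A packing is

- *reduced* if no member's demand contains the demand of another agent in $N$;
- *isolated* if $D_j\not\subseteq U_S$ for every $j\notin S$.

There is always a reduced packing of size $\mathrm{OPT}$. To find one, replace each demand in an optimal packing by an inclusion-minimal demand contained in it.

The following lemma completes prices on $U_S$ to a CAEI. Its discrete case uses the device, from [6, 7], of selling an agent a single item for its whole budget.

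**Lemma 1.** *Let $S$ be a nonempty packing, and let $q$ be a price density that is positive on $U_S$ and zero elsewhere. Suppose that $q(D_i)=1$ for $i\in S$, and that $q(D_j)>1$ whenever $j\notin S$ and $D_j\subseteq U_S$. Then some CAEI serves all of $S$.*

*In particular, every nonempty isolated packing is served in some CAEI. For cake, it is served in some CEEI, even if the demands are not distinct.*

**Proof.** Let $J=\{j: D_j\not\subseteq U_S\}$.

*Cake.* Obtain $p$ from $q$ by adding, for each $j\in J$, one unit of price spread uniformly over $D_j\setminus U_S$. Let $J_0\subseteq J$ consist of the agents whose demand overlaps no other agent's demand. Their demands cost exactly $1$. If $j\in J\setminus J_0$, then $D_j$ carries its own unit of price, plus a positive amount from $q$ or from another member of $J$. Thus the agents who can afford their demands are those of $S\cup J_0$.

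Give these agents their demands. The remaining cake costs $|J\setminus J_0|$, so it can be divided into pieces of price $1$ for the agents of $J\setminus J_0$. If there are no such agents, it is free and can go to anyone. This is a CAEI, and it is a CEEI if $N=S\cup J$.

*Discrete goods.* Price $U_S$ by $(1-\eta)q$, where $\eta\in(0,1)$ is small enough to preserve the strict inequalities in the hypothesis. Go through $J$, starting with the agents who demand a single item. If no item of $D_j\setminus U_S$ has been taken yet, agent $j$ takes one at price $1$. The items outside $U_S$ that remain at the end get positive prices of total at most $\eta$, and go to one member of $S$.

Nobody overspends. The agents of $J$ with singleton demands are served, because their demands are distinct. Every other demand in $J$ contains an item of price $1$ and another of positive price, so it is unaffordable.

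Finally, if $S$ is isolated then $N=S\cup J$, and we can let $q$ spread one unit uniformly over each demand in $S$. $\square$

## 3 Multiple Divisible Goods

For divisible goods the loss is governed by the number of goods. We start from the dual prices of the natural linear program, and perturb them to break ties in favor of agents who use little of the remaining supply.

**Theorem 1.** *With $m$ divisible goods and distinct demands,*
$$\mathrm{CA}\ge\max\{1,\lfloor \mathrm{OPT}/m\rfloor\}.$$
*For all $m\ge2$ and $c\ge1$ there is an instance with $\mathrm{CA}=c$ and $\mathrm{OPT}=m(c+1)-1$. Consequently the price of fairness is exactly $2m-1$.*

**Proof.** Prices $p$ support a CAEI whenever the affordable demands fit within the supply and $\sum_jp_j\le n$. Indeed, once the affordable demands are handed out, the leftover costs no more than the total unspent money. It can be divided in proportion to that money, or arbitrarily if it is free.

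If $\mathrm{OPT}=n$, zero prices work. Otherwise consider
$$\max\Big\{\sum_i x_i:\ \sum_i x_iD_i\le\mathbf 1,\ \ 0\le x_i\le1\Big\}.$$
Its value $L$ satisfies $1\le\mathrm{OPT}\le L<n$. Let $x$ be optimal, and let $p$ be the optimal dual variables of the supply constraints. By duality, $\sum_jp_j\le L$. By complementary slackness, $x_i=1$ if $p\cdot D_i<1$, and $x_i=0$ if $p\cdot D_i>1$. Put
$$S=\{i:p\cdot D_i<1\},\qquad T=\{i:p\cdot D_i=1\},\qquad f=\sum_{i\in T}x_i,\qquad r=\mathbf 1-\sum_{i\in S}D_i.$$
Then $L=|S|+f$ and $\sum_{i\in T}x_iD_i\le r$.

Let $w_j=1/r_j$ if $r_j>0$. If $r_j=0$, choose $w_j>0$ so large that $w\cdot D_i>1$ for every agent who needs good $j$. Then $\sum_{i\in T}x_i\,(w\cdot D_i)\le w\cdot r\le m$.

Since the demands are distinct, there is a positive vector $w'$ near $w$ such that the numbers $w'\cdot D_i$ are distinct and preserve all strict inequalities among the numbers $w\cdot D_i$. Let $T'$ consist of the $t=\lfloor f/m\rfloor$ agents of $T$ with the smallest $w'\cdot D_i$. If $t\ge1$, the numbers $(t/f)x_i$ for $i\in T$ lie in $[0,1]$ and sum to $t$, so
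$$\sum_{i\in T'}w\cdot D_i\ \le\ \frac tf\sum_{i\in T}x_i\,(w\cdot D_i)\ \le\ 1.$$
By the choice of $w$, this gives $\sum_{i\in T'}D_i\le r$. Thus the demands of $S\cup T'$ fit within the supply, and $|S\cup T'|\ge\lfloor L/m\rfloor$. If $S\cup T'$ is empty, then $f=L\ge1$ and we take $t=1$ instead, since a single demand always fits.

Choose $\theta$ so that, for $i\in T$, we have $w'\cdot D_i\le\theta$ exactly when $i\in T'$. Set $p'=(1-\eta\theta)p+\eta w'$. For $i\in T$,
$$p'\cdot D_i=1+\eta\,(w'\cdot D_i-\theta).$$
For small $\eta>0$, the prices $p'$ are nonnegative, sum to less than $n$, and make exactly the demands of $S\cup T'$ affordable. This proves the guarantee.

For tightness, let $k=m(c+1)-1$, $s=m/k$ and $\gamma=s-\frac1{c+1}>0$. Take one agent for each distinct vector in the following two lists:

1. the vectors $\frac1k\mathbf 1+\lambda_i(e_1-e_2)$, where $\lambda_1,\dots,\lambda_k\in[-\frac1k,\frac1k]$ are distinct and sum to zero;
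2. for each ordered pair of goods $j\ne\ell$, the $c+1$ vectors $(s-y)e_j+ye_\ell$ with $y\in\{\frac\gamma2,\frac\gamma3,\dots,\frac\gamma{c+2}\}$.

Every demand has coordinate sum $s$. The first list sums to $\mathbf 1$, so $\mathrm{OPT}\ge k$.

In any CAEI, let $j$ be a cheapest good and $\ell$ a cheapest one among the others. Suppose a served agent needs at most $\frac1{c+1}=s-\gamma$ of good $j$. Its demand costs at least $(s-\gamma)p_j+\gamma p_\ell$, so all $c+1$ demands of the pair $(j,\ell)$ are affordable. Each of them needs more than $\frac1{c+1}$ of good $j$, which exceeds the supply in total. Hence every served agent needs more than $\frac1{c+1}$ of good $j$, and $\mathrm{CA}\le c$. The guarantee now forces $\mathrm{CA}=c$ and $\mathrm{OPT}=k$.

In general the guarantee gives $\mathrm{OPT}\le m\,\mathrm{CA}+m-1\le(2m-1)\mathrm{CA}$. Equality holds for the instance with $c=1$, and trivially when $m=1$. $\square$

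## 4 Cake Cutting

We now allow arbitrary pieces of cake. Call a demand *contiguous* if its interior is connected. Contiguity restricts only the demands; the leftover may be divided in any way.

The next proof combines two known ideas. One is the asymmetric pricing used for intervals in [7]. The other is the random ordering proof of the Caro–Wei bound, applied here to induced forests of a multigraph (see [1] for simple graphs). The obstruction in the lower bound is the alternating four-cycle familiar from uniquely restricted matchings [12].

**Theorem 2.** *For cake or discrete goods, with $n$ distinct demands,*
$$\mathrm{CA}\ge \mathrm{OPT}^2/n.$$
*For every $n$, the price of fairness is exactly $\lfloor\sqrt n\rfloor$. It has the same value for contiguous demands in $[0,1]^3$.*

**Proof.** Let $P$ be a reduced packing of size $k=\mathrm{OPT}$. Each agent $j\notin P$ with $D_j\subseteq U_P$ overlaps at least two demands of $P$. Choose two of them and join their owners by an edge labeled $j$. This gives a loopless multigraph on $P$ with at most $n-k$ edges.

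Order $P$ uniformly at random, and let $S$ consist of the vertices with at most one edge to earlier vertices. Suppose $v$ has $a\ge1$ distinct neighbors, of which $b$ are joined to it by several edges. Then $v\in S$ if it precedes all its neighbors, or if its only earlier neighbor is joined to it by a single edge. Hence
$$\Pr[v\in S]=\frac1{a+1}+\frac{a-b}{a(a+1)}=\frac{2a-b}{a(a+1)}\ge\frac2{a+b+2}\ge\frac{2}{\deg v+2}.$$
The first inequality holds because $(2a-b)(a+b+2)-2a(a+1)=(a-b)(b+2)\ge0$. The resulting bound also holds when $\deg v=0$. Since $\sum_v(\deg v+2)\le2n$, the Cauchy–Schwarz inequality gives $\mathbb E|S|\ge k^2/n$. Fix an order with $|S|\ge k^2/n$.

Define $q$ on the demands of $S$ in this order. If $v$ has no edge to an earlier vertex of $S$, spread one unit uniformly over $D_v$. Otherwise it has exactly one such edge, say with label $j$ and other end $u$. Choose $0<\epsilon<q(D_j\cap D_u)$. Spread $\epsilon$ uniformly over $D_v$, and a further $1-\epsilon$ uniformly over $D_j\cap D_v$. Then $q(D_v)=1$ and $q(D_j)>1$.

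If $j\notin S$ and $D_j\subseteq U_S$, then $j$ labels an edge with both ends in $S$, so $q(D_j)>1$. Lemma 1 gives $\mathrm{CA}\ge k^2/n$.

Let $r=\lfloor\sqrt n\rfloor$. If $\mathrm{CA}=1$, the bound gives $k\le r$. If $\mathrm{CA}\ge2$ and $r\ge2$, it gives $k/\mathrm{CA}\le\sqrt{n/2}\le r$, since $n\le r^2+2r\le2r^2$. In the remaining case $2\le\mathrm{CA}\le n\le3$, it forces $k=\mathrm{CA}$. Thus the ratio is at most $r$.

For the lower bound, take non-overlapping pieces $A_1,\dots,A_r,B_1,\dots,B_r$ and the $r^2$ demands $A_s\cup B_t$. The other $n-r^2$ agents demand distinct proper supersets of the union of all the pieces. Then $\mathrm{OPT}=r$. If a CAEI serves two agents, their demands are $A_s\cup B_t$ and $A_{s'}\cup B_{t'}$, with $s\ne s'$ and $t\ne t'$. Then
$$p(A_s\cup B_{t'})+p(A_{s'}\cup B_t)\le2.$$
One of these two demands is affordable, although it overlaps a served demand. This is impossible, so $\mathrm{CA}=1$.

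In the cube, take
$$A_s=[\tfrac{s-1}r,\tfrac sr]\times[0,1]\times[0,\tfrac14],\qquad B_t=[0,1]\times[\tfrac{t-1}r,\tfrac tr]\times[\tfrac14,\tfrac12],$$
and supersets of the form $[0,1]^2\times[0,z]$ with $z>\frac12$. All these demands are contiguous. $\square$

## 5 Land Division

Contiguity removes the loss in one dimension and does not help in three. We turn to two dimensions, where fair division with geometric constraints has been studied for additive valuations (see, e.g., [18]).

Our upper bound splits an optimal solution into classes that can be priced separately, a pattern also used for paths and trees in [19]. The *border graph* of a packing joins two members if their demands share a boundary segment of positive length.

**Lemma 2.** *Let the cake be the square or a closed surface, with contiguous demands that need not be distinct. The border graph of a reduced packing embeds in the cake, and each of its independent sets is an isolated packing.*

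**Proof.** For each edge, mark a point inside a shared segment. Within each demand of the packing, draw a tree through its connected interior that reaches all its marked points. Contracting the trees, apart from their ends at the marked points, gives the embedding.

Let $S$ be independent, and suppose $D_j\subseteq U_S$. Any two demands of $S$ meet in finitely many points. Deleting all these points from the interior of $D_j$ leaves a connected set. That set is covered by the closed sets $D_i$ with $i\in S$, and these are pairwise disjoint on it. It therefore lies in a single $D_i$. Taking closures gives $D_j\subseteq D_i$, and so $j=i$ because the packing is reduced. $\square$

For the lower bound we need to prevent neighbors from being served together. A *gadget* consists of five sets $X_0,X_1,X_2,Y_0,Y_1$ such that

- **(G1)** $X_a$ overlaps $Y_b$ if and only if $(a,b)\ne(0,0)$;
- **(G2)** $\mathbf 1_{X_1}+\mathbf 1_{X_2}+\mathbf 1_{Y_1}\le2\cdot\mathbf 1_{X_0}+\mathbf 1_{Y_0}$ almost everywhere.

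One may think of the $X_a$ and $Y_b$ as claims made from the two sides of a border. Only one pair of claims is compatible, and at any prices one of those two claims has an alternative that is at least as cheap.

**Example 1.** Given four non-overlapping parcels $a_1,a_2,b_1,b_2$ of positive measure, let
$$X_0=a_1\cup a_2,\quad X_1=a_1\cup b_1,\quad X_2=a_2\cup b_2,\qquad Y_0=b_1\cup b_2,\quad Y_1=a_1\cup a_2.$$
These sets satisfy (G1), and they satisfy (G2) with equality.

Let $H$ be a simple graph with arbitrarily oriented edges. Suppose we have a *core* $K_v$ of positive measure for each vertex, and a *zone* $Z_e$ containing a gadget for each edge. Suppose also that no two of these cores and zones overlap.

An agent of vertex $v$ demands $K_v$, together with one set $X_a$ from each edge leaving $v$ and one set $Y_b$ from each edge entering $v$. Create one agent for *every* combination of choices. We call the result an *$H$-instance*. The *basic* agent of $v$ is the one whose choices all have index $0$.

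**Lemma 3.** *An $H$-instance has distinct demands. Its basic agents form a reduced packing, and $\mathrm{OPT}=|V(H)|$. The agents served by any CAEI belong to distinct, pairwise nonadjacent vertices.*

**Proof.** By (G1), $X_0$ differs from $X_1$ and $X_2$, and $Y_0$ differs from $Y_1$. If $X_1=X_2$, then (G2) fails on $X_1\cap Y_0$. Hence the demands are distinct.

The basic demands do not overlap, while any two agents of one vertex share its core. This gives $\mathrm{OPT}=|V(H)|$. By (G1), a nonbasic demand overlaps at least two basic demands, so it is contained in none. The packing is therefore reduced.

Suppose a CAEI serves agents at both ends of an edge $e$ from $u$ to $v$, with demands $D$ and $E$ respectively. By (G1), they choose $X_0$ and $Y_0$ at $e$. Obtain $D'$ and $D''$ from $D$ by changing this choice to $X_1$ and $X_2$. Obtain $E'$ from $E$ by changing it to $Y_1$. All three are demands of the instance, and (G2) gives
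$$p(D')+p(D'')+p(E')\le2p(D)+p(E)\le3.$$
One of the three is affordable, so its agent is served. But that agent shares a core with one of the two agents already served, a contradiction. $\square$

Planar graphs can be realized with convex demands. We use Koebe's theorem [14]: every finite simple planar graph can be represented by closed discs with disjoint interiors, two of which touch exactly when their vertices are adjacent.

**Lemma 4.** *For every oriented planar graph $H$, there is an $H$-instance in the square whose demands are convex polygons.*

**Proof.** *The basic demands.* Take a representation of $H$ by discs in the interior of the square. Inside each disc, fix a small triangle with the center of the disc in its interior. For each edge $e$, let $\sigma_e$ be the segment of length $2\delta$ on the common tangent, centered at the point of contact. Let $A_v$ be the convex hull of the triangle of $v$ and the segments of its incident edges.

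For small $\delta$, the segments are pairwise disjoint, and so are the polygons of nonadjacent vertices. Moreover, for an edge $e$ at $v$, all the generators of $A_v$ other than $\sigma_e$ lie strictly on the same side of the tangent as the disc of $v$. Thus adjacent polygons meet exactly in $\sigma_e$, which is a full side of both.

The interior angles at the ends of $\sigma_e$ are obtuse for small $\delta$. This is because the central triangle contains a longer segment, parallel to $\sigma_e$ and with the same perpendicular bisector.

*The zones.* Fix an edge $e$ from $u$ to $v$. After a similarity, we may assume that $\sigma_e=[-4,4]\times\{0\}$, with $A_u$ below and $A_v$ above. For small $\epsilon>0$, put
$$Z_e=(A_u\cup A_v)\cap\{|y|\le10\epsilon\}.$$
The lines through the two sides of $A_u$ adjacent to $\sigma_e$ cut a trapezoid $T$ from the strip $|y|\le10\epsilon$. Define $T'$ in the same way from $A_v$.

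For small $\epsilon$, the lower half of $T$ is $A_u\cap Z_e$, and the upper half of $T'$ is $A_v\cap Z_e$. Since the angles are obtuse, $T$ narrows upward and $T'$ narrows downward, so both lie in $Z_e$. We may also assume that both contain $[-\frac72,\frac72]\times[-10\epsilon,10\epsilon]$ and lie in $|x|\le5$.

As $\epsilon\to0$, each zone shrinks to its segment. We can therefore make the zones pairwise disjoint and leave a part of positive area in each $A_v$. Let this part be the core $K_v$.

*The gadget.* Define
$$f_0=0,\quad f_1(x)=x-3,\quad f_2(x)=-x-3,\qquad g_0=0,\quad g_1(x)=\max\{-2,\ 2|x|-6\},$$
and set
$$X_a=\{(x,y)\in T:\ y\le\epsilon f_a(x)\},\qquad Y_b=\{(x,y)\in T':\ y\ge\epsilon g_b(x)\}.$$
All five functions have absolute value less than $10$ on $[-5,5]$.

The sets $X_0$ and $Y_0$ are the two halves of $Z_e$, and do not overlap. The other five pairs do overlap, because
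$$f_0(0)>g_1(0),\qquad f_1(\tfrac72)>g_0(\tfrac72),\qquad f_1(2)>g_1(2),$$
and the last two inequalities hold for $f_2$ at the mirror points. This proves (G1).

Points of $X_1\cap X_2$ have $y\le-3\epsilon$, whereas points of $Y_1$ have $y\ge-2\epsilon$. So no point lies in all three sets, which proves (G2) below the axis. A point of $(X_1\cup X_2)\cap Y_1$ satisfies
$$2(|x|-3)\le y/\epsilon\le|x|-3,$$
which forces $|x|\le3$ and $y\le0$. Hence $X_1,X_2,Y_1$ are pairwise disjoint above the axis, and (G2) holds there too.

*Convexity.* A demand of $v$ is obtained from $A_v$ by replacing each incident side $\sigma_e$ by a polygonal chain within $Z_e$, and extending or shortening the two neighboring sides to meet the chain. The chain is the graph of a concave function when the polygon lies below it, and of a convex function when the polygon lies above it. The replacements take place in disjoint zones and create no reflex angle. The result is a simple polygon with no reflex angle, so it is convex. $\square$

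**Theorem 3.** *For distinct contiguous demands in the square, some CEEI serves at least $\lceil\mathrm{OPT}/4\rceil$ agents. For every $k\ge1$ there is an instance with distinct convex demands, $\mathrm{OPT}=k$ and $\mathrm{CA}=\lceil k/4\rceil$. Thus the price of fairness is exactly $4$, for CAEI and CEEI alike.*

**Proof.** The border graph of an optimal reduced packing is planar. By the Four Color Theorem [2], it has an independent set of size at least $\lceil\mathrm{OPT}/4\rceil$. By Lemmas 2 and 1, some CEEI serves this set.

For tightness, let $H$ have $k$ vertices and consist of $\lceil k/4\rceil$ disjoint cliques of size at most four. Apply Lemmas 4 and 3. $\square$

**Example 2.** Orient $K_4$ with outdegrees $2,2,1,1$. The resulting instance has $18+18+12+12=60$ agents, each demanding a different convex polygon. Four of them can be accommodated together, but no CAEI serves two.

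For a closed surface $\Sigma$, let $\chi(\Sigma)$ be the largest chromatic number of a graph embeddable in $\Sigma$. By the Four Color Theorem and the Map Color Theorem [16], this is also the order of the largest complete graph embeddable in $\Sigma$. For example, it is $4$ for the sphere, $6$ for the projective plane and the Klein bottle, and $7$ for the torus.

**Theorem 4.** *For distinct contiguous demands on a closed surface $\Sigma$, the price of fairness is exactly $\chi(\Sigma)$.*

**Proof.** The upper bound follows as in Theorem 3, with $\chi(\Sigma)$ colors.

For the lower bound, draw $H=K_{\chi(\Sigma)}$ on $\Sigma$ with polygonal edges. Thicken the vertices into disjoint cores, and the edges into disjoint bands joining the cores. Cut each band lengthwise into four strips, and use them as the parcels of Example 1. Every strip shares a segment with the cores at both of its ends, so every demand is contiguous. Lemma 3 gives $\mathrm{OPT}=\chi(\Sigma)$ and $\mathrm{CA}\le1$. $\square$

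## 6 Multiple Discrete Goods

Theorem 2 settles arbitrary demands for items in single copies. Suppose now that the items are the vertices of a graph, as in [5], and that every demand induces a connected subgraph. Write $\alpha(H)$ for the independence number of a graph $H$.

**Theorem 5.** *Let $\mathcal G$ be a class of graphs that is closed under taking minors and under replacing an edge by four parallel paths of length two. For distinct connected demands on graphs in $\mathcal G$, with one copy of each item, the price of fairness is*
$$\sup_{H\in\mathcal G}\ \frac{|V(H)|}{\alpha(H)}.$$

**Proof.** Take an optimal reduced packing, contract each of its demands to a vertex, and delete the other items. This gives a graph $H\in\mathcal G$ with $\mathrm{OPT}$ vertices. If $S$ is independent in $H$, then every connected subset of $U_S$ lies in a single demand of $S$. Since the packing is reduced, $S$ is isolated. Lemma 1 gives $\mathrm{CA}\ge\alpha(H)$.

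Conversely, given $H\in\mathcal G$, replace every edge by four paths of length two. Use the original vertices as cores, and the four new vertices of each edge as the parcels of Example 1. All the demands are connected, and Lemma 3 gives $\mathrm{OPT}=|V(H)|$ and $\mathrm{CA}\le\alpha(H)$. $\square$

**Corollary.** *In this setting the price of fairness is $4$ for planar graphs, and $w+1$ for graphs of treewidth at most $w$, where $w\ge2$. For graphs with no $K_t$ minor it is $t-1$ when $t\in\{4,5,6\}$, and lies between $t-1$ and $2(t-1)$ when $t\ge7$.*

**Proof.** These classes are closed under minors and under gluing a triangle onto an edge, so Theorem 5 applies. Complete graphs give the lower bounds.

Planar graphs are $4$-colorable, and graphs of treewidth at most $w$ are $(w+1)$-colorable. Graphs with no $K_t$ minor are $(t-1)$-colorable for $t\le6$ (see [17]). For every $t$ they satisfy $|V(H)|\le(2\alpha(H)-1)(t-1)$, by a theorem of Duchet and Meyniel [9]. $\square$

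Hadwiger's conjecture would give the value $t-1$ for all $t\ge4$, but a counterexample to that conjecture has recently been announced [15].

## 7 Relation to Other Fairness Solution Concepts

An allocation is *envy-free* if no unserved agent's demand is contained in another agent's bundle. Every CAEI is envy-free, and [7] exhibits envy-free allocations of welfare zero that no prices support. The next lemma, together with our lower bounds, shows that prices can also exclude all the best envy-free allocations.

**Lemma 5.** *For cake, with demands not necessarily distinct, the agents served by an envy-free allocation form a reduced packing. Conversely, every reduced packing is served in some envy-free allocation of the whole cake. In particular, when the demands are distinct, some envy-free allocation has welfare $\mathrm{OPT}$.*

**Proof.** If $i$ is served and $D_j\subseteq D_i$ for some $j\ne i$, then $j$ is unserved and envies $i$. This proves the first statement.

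Let $P$ be a reduced packing, and assume $n\ge2$, since the case $n=1$ is trivial. Give the members of $P$ their demands. Divide the remaining cake into cells, according to which demands contain each point. Give half of every cell to agent $1$ and the other half to agent $2$.

A demand not contained in $U_P$ includes a whole cell of positive measure, so it lies in no bundle. If $j\notin P$ and $D_j\subseteq U_P$, then $D_j$ overlaps at least two demands of $P$, so again it lies in no bundle. $\square$

On planar land, the guarantee of Theorem 3 can be strengthened to one for each agent.

**Theorem 6.** *Consider contiguous demands in the square, not necessarily distinct. For every envy-free allocation, there are at most four CEEIs such that each agent served by the allocation is served by at least one of them.*

*This statement implies the Four Color Theorem, even when it is restricted to distinct convex demands and CAEIs are allowed in place of CEEIs.*

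**Proof.** By Lemma 5, the served agents form a reduced packing. Color its border graph with four colors. By Lemmas 2 and 1, each nonempty color class is served in some CEEI.

Conversely, let $H$ be a planar graph, and take the $H$-instance of Lemma 4. By Lemmas 3 and 5, some envy-free allocation serves all its basic agents. Suppose that four CAEIs together serve these agents. Color each vertex by the first of the four that serves its basic agent. By Lemma 3, this coloring is proper. None of Lemmas 3, 4 and 5 uses the Four Color Theorem. $\square$

Choosing one of these equilibria uniformly at random serves each agent of the given envy-free allocation with probability at least $1/4$. It follows that, for any nonnegative weights on the agents, some CEEI attains at least a quarter of the best weighted envy-free welfare.

## 8 Discussion

For distinct contiguous demands, the cost of supporting an allocation by equal incomes is a factor of $1$ on a line, $4$ in the plane, and $\lfloor\sqrt n\rfloor$ in space. In the plane the loss comes from shared borders, which arise naturally when plots are assembled from a common set of parcels.

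Two questions remain open. The first is the price of fairness for axis-parallel rectangles, which lies between $2$ and $4$ by the example in the introduction and Theorem 3. Our construction uses three pairwise overlapping sets with no common point, and such rectangles cannot provide them. The second concerns discrete goods with several copies of each item, which our results do not cover: is the price of fairness for distinct demands still $O(\sqrt n)$?
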